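# Nearly query-optimal comparison of unitary channels from classical shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical shadow of an unknown $d$-dimensional unitary channel is designed to predict a limited number of its linear properties. We ask when two shadows, recorded separately, can reveal whether two channels agree on *all* linear properties, that is, whether the channels are equal or $\epsilon$-far in diamond distance. Process tomography decides this with $O(d^2/\epsilon)$ queries. We give a protocol that uses $O(d/\epsilon+d\log^8 d)$ forward queries and, given a shared random seed, reduces each channel to a constant number of bits. These bits encode individual eigenphases of randomly rotated copies of the unitary, which separate laboratories select consistently without communicating. We prove that $\Omega(d/\epsilon)$ forward queries are necessary even if both channels are connected to one quantum computer. A quantum link therefore saves at most a polylogarithmic factor. The protocol also detects Frobenius distance $\epsilon$, a task whose query complexity without quantum memory we show to be $\Theta(d^{3/2}/\epsilon^2)$.

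## I. Introduction

Classical shadows separate the acquisition of data from its use [1]. Li, Yi, Zhou, and Zhu [2] developed this idea into classical shadow estimation of unitary channels (CSEU). A learner queries an unknown channel $\mathcal U$ and keeps a classical record, from which properties $\mathrm{Tr}(O\,\mathcal U(\rho))$ are predicted later. For observables of constant rank, their protocol attains error $\epsilon$ with $O(d/\epsilon^2)$ queries. He *et al.* [3] subsequently showed that the optimal number is

$$\Theta\big(\min\{d/\epsilon^{2},\,d^{3/2}/\epsilon\}\big).\tag{1}$$

Predicting every property at once amounts to tomography and costs $\Theta(d^2/\epsilon)$ queries [4].

Suppose that two laboratories have each recorded a shadow, or that one device has been recorded on two different days. Can the records certify that the two channels behave identically? Comparing a fixed list of predictions is inefficient, because the input on which the channels differ most is unknown. For quantum states, the restriction to classical records is known to be costly. A swap test compares two pure states with $O(1)$ copies, whereas classically linked laboratories need $\Omega(\sqrt d)$ [5].

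In this work we show that there is almost no such penalty for unitary channels. We call the problem *shadow comparison of unitary channels* (SCU) and solve it with $O(d/\epsilon+d\log^8d)$ queries. We also prove an $\Omega(d/\epsilon)$ lower bound that allows arbitrary quantum communication between the devices. The bounds match up to a constant when $\epsilon\le\log^{-8}d$. In view of Eq. (1), once $\epsilon=o(\log^{-4}d)$, a shadow that compares all linear properties costs fewer queries than one that predicts a single property chosen later.

The protocol rests on a spectral observation. If $A$ is Haar random, a perturbation of $U$ with Frobenius norm $\epsilon$ moves a typical eigenphase of $AU$ by about $\epsilon/d$. Phase estimation resolves this shift with $O(d/\epsilon)$ queries. The difficulty is that both laboratories must choose the *same* eigenphase out of $d$, although a channel does not even define a zero of phase. We overcome this by constructing a canonical origin on the circle and locating it to a fraction of the level spacing with $\tilde O(d)$ queries.

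**Table I.** Forward queries for deciding whether two unknown unitary channels are equal or $\epsilon$-far in diamond distance.

| Method | Link | Quantum memory | Queries |
|---|---|---|---|
| Overlap estimation [6] | Classical | No | $O(d^2/\epsilon^4)$ |
| Tomography [4] | Classical | Yes | $O(d^2/\epsilon)$ |
| Swap test on Choi states [7] | Quantum | Yes | $O(d/\epsilon^2)$ |
| Theorem 3 | Classical | No | $O(d^{3/2}/\epsilon^2)$ |
| Theorem 1 | Classical | Yes | $O(d/\epsilon+d\log^8d)$ |
| Theorem 2 | Any | Allowed | $\Omega(d/\epsilon)$ |

Section II defines the task. Sections III and IV present the protocol and the lower bound, and Sec. V treats protocols without quantum memory. Earlier work is discussed in Sec. VI, an application to Hamiltonians in Sec. VII, and open questions in Sec. VIII. The longer proofs are in the Appendices.

## II. Preliminaries

### A. Notation and definitions

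We consider $n\ge1$ qubits and put $d=2^n$. Logarithms are to base 2. We write $\mathcal U(\cdot)=U(\cdot)U^\dagger$ and call $U$ a *representative* of $\mathcal U$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_2$. Phases lie in $\mathbb T=\mathbb R/2\pi\mathbb Z$, where $|x|$ denotes the distance to $0$. The function $\mathrm{Arg}$ takes values in $(-\pi,\pi]$.

The diamond and Frobenius distances are

$$D_\diamond(\mathcal U,\mathcal V)=\tfrac12\|\mathcal U-\mathcal V\|_\diamond,\qquad D_2(\mathcal U,\mathcal V)=\min_\phi\|U-e^{i\phi}V\|_2 .$$

For unitary channels, $D_\diamond$ is the maximum of $|\mathrm{Tr}(O\,\mathcal U(\rho))-\mathrm{Tr}(O\,\mathcal V(\rho))|$ over states $\rho$ and rank-one projectors $O$ [8]. Let $r=1-|\mathrm{Tr}\,U^\dagger V|^2/d^2$ be the process infidelity. Since $D_2^2=2d-2|\mathrm{Tr}\,U^\dagger V|$, we have

$$D_\diamond\le\min_\phi\|U-e^{i\phi}V\|\le D_2,\qquad dr\le D_2^2\le 2dr.\tag{2}$$

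### B. Comparing channels with and without quantum memory

**Definition 1 (SCU task).** Let $D$ be $D_\diamond$ or $D_2$. A random seed is drawn independently of the unknown unitary channels $\mathcal U_1,\dots,\mathcal U_M$. A learning algorithm is run separately on each channel with this seed, and outputs a classical shadow. A comparison algorithm then receives the shadows and the seed. With probability at least $1-\delta$, it must declare every pair of identical channels "equal" and every pair with $D\ge\epsilon$ "different".

By Eq. (2), a protocol for $D_2$ also works for $D_\diamond$. Unless stated otherwise, a query is one application of the channel, with no inverse or control. As in Ref. [2], a protocol works *without quantum memory* if each round prepares a state, possibly with an ancilla, makes one query, and measures everything.

## III. Protocol for SCU

### A. Learning phase

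Each snapshot is one bit. We fix the following parameters, without attempting to optimize them:

$$\kappa=10^{-7},\quad\gamma=2^{-40},\quad\eta=\gamma/n,\quad\tau=\gamma\epsilon/d,\quad J=\max\{0,n-40\}.$$

Put $K_j=2^j$, so that $K_J=\max\{1,\gamma d\}$. Let $t_0=1$ and $m_0=d/\eta^8$. For $1\le j\le J$, let $t_j=2K_j/\eta^2$ and $m_j=d/\eta^5$. All $t_j$ and $m_j$ are integers.

The seed for one snapshot has the following independent parts:

- Haar-random unitaries $R_0,\dots,R_J,A_1,A_2,G,G'$.
- Uniform phases $\xi_1,\dots,\xi_J$. We set $\xi_0=0$.
- A uniformly rotated partition of $\mathbb T$ into $\lceil4\pi d/(\kappa\epsilon)\rceil$ equal arcs, each labeled by an independent fair bit.

The algorithm is run on $GUG'$ in place of $U$. This preserves distances and matters only in Lemma 4. Elsewhere we condition on $G,G'$ and omit them.

*The quantity to be measured.* For $K=2^j$, define the normalized Fejér kernel

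$$F_K(x)=\prod_{a=0}^{j-1}\cos^2(2^{a-1}x)=\Big|\frac1K\sum_{k=0}^{K-1}e^{ikx}\Big|^2=\sum_{|k|<K}\frac{K-|k|}{K^2}e^{ikx}.\tag{3}$$

Let $\theta_l$ and $|v_l\rangle$ be the eigenphases and eigenvectors of $R_jU$, and set

$$S_j(c)=\sum_l|\langle0|v_l\rangle|^2\,F_{K_j}(\theta_l-c)\,e^{it_j(\theta_l-c)}.$$

Starting from $c_{-1}=0$, define

$$c_j=c_{j-1}+\frac1{t_j}\mathrm{Arg}\big(e^{i\xi_j}S_j(c_{j-1})\big),\qquad j=0,\dots,J.\tag{4}$$

Replacing $U$ by $e^{i\phi}U$ shifts $c_0=\mathrm{Arg}\langle0|R_0U|0\rangle$ by $\phi$ and leaves all later increments unchanged. Hence $\tilde U=e^{-ic_J}U$ depends only on the channel and the seed. Let $\vartheta(W)$ be the eigenphase of $W$ nearest to $0$. The *fingerprint* of the channel is

$$f(\mathcal U)=\vartheta(A_1\tilde U)-\vartheta(A_2\tilde U)\in\mathbb T.\tag{5}$$

It is well defined for almost every seed. Because $f$ is a difference of eigenphases, $c_J$ is needed only to select them. It does not have to be known to accuracy $\epsilon/d$.

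*Experimental primitives.* Keep a reference register, initially maximally mixed, throughout the snapshot. We may regard it as holding a random eigenvector of the unitary, and we let $U$ be the representative that fixes this vector. One query placed between two controlled swaps then implements controlled-$U$ [9, 10].

A *probe for $R$* is an $n$-qubit register that is acted on only by controlled powers of $RU$ and is eventually discarded. These operations commute with the spectral projectors of $RU$. We may therefore assign the probe a definite eigenphase $\theta$, drawn according to the Born rule from its initial state. A Hadamard test of order $k$ at offset $c$ costs $k$ queries and returns $b=\pm1$. Its mean is $\cos k(\theta-c)$ or $\sin k(\theta-c)$, according to the measurement basis. Such tests estimate $\theta$ within $\tau$, with any constant failure probability, using $O(1/\tau)$ queries [11].

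The *$K$-filter* performs cosine tests of orders $1,2,4,\dots,K/2$ and discards the probe at the first outcome $-1$. The probe survives with probability $F_K(\theta-c)$. If $\theta-c$ is uniformly distributed, the test of order $k$ is reached with probability $1/k$. Thus the filter costs only $\log K$ queries in expectation, and the probe survives with probability $1/K$.

**Algorithm 1 (one snapshot).** Set $\hat c_{-1}=0$.

1. For $j=0,\dots,J$, take $m_j$ probes for $R_j$ in the state $|0\rangle$ and apply the $K_j$-filter at offset $\hat c_{j-1}$. A discarded probe scores $0$. Each survivor undergoes a test of order $t_j$ at the same offset, with its basis chosen by a fair coin. It scores $2b$ for a cosine test and $2ib$ for a sine test. With $\hat S_j$ the mean of all $m_j$ scores, set $\hat c_j=\hat c_{j-1}+t_j^{-1}\mathrm{Arg}(e^{i\xi_j}\hat S_j)$.
2. For $a=1,2$, take $d/\gamma$ maximally mixed probes for $A_a$ and apply the $K_J$-filter at offset $\hat c_J$. Estimate each survivor's eigenphase within $\tau$, with failure probability $\gamma^3$. Let $\hat\theta_a$ be the estimate nearest to $\hat c_J$.
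3. Output the label of the arc containing $\hat f=\hat\theta_1-\hat\theta_2$.

Any undefined quantity is set to zero. The probes are processed one at a time, so $2n+1$ qubits suffice.

### B. Comparison phase

The shadow consists of $O(\log(M/\delta))$ snapshots with independent seeds. Two channels are declared equal if their shadows differ in fewer than $1/16$ of the positions.

### C. Rigorous performance guarantees

Throughout, $0<\epsilon\le1$, and probabilities and expectations include the seed. The first two lemmas, proved in Appendices B and C, show that Algorithm 1 measures the fingerprint.

**Lemma 1.** *Step 1 uses $O(dn^8)$ queries in expectation. Except with probability $126\gamma$, it achieves $|\hat c_J-c_J|\le\gamma/d$.*

**Lemma 2.** *Condition on any realization of Step 1. Step 2 uses $O(dn+d/\epsilon)$ queries in expectation. If $|\hat c_J-c_J|\le\gamma/d$, then $|\hat f-f(\mathcal U)|\le6\tau$ except with probability $14\gamma$.*

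The next two lemmas, proved in Appendices D and E, concern distant and nearby channels, respectively.

**Lemma 3.** *If $D_2(\mathcal U,\mathcal V)\ge\epsilon$, then $|f(\mathcal U)-f(\mathcal V)|\ge\kappa\epsilon/d$ with probability at least $1/4$.*

**Lemma 4.** *Let $N\ge d$, and let $P_W$ be the output distribution of an algorithm making at most $N$ queries to the channel of $W$. For independent Haar-random $G,G'$, the total variation distance satisfies*

$$\mathbb E\,\mathrm{TV}(P_{GUG'},P_{GVG'})\le\frac{3N}{d}\,D_2(\mathcal U,\mathcal V).$$

**Theorem 1.** *Suppose $0<\epsilon\le1$, $0<\delta\le1/3$, and $M\ge2$. The SCU task for $D_2$, and hence for $D_\diamond$, can be completed with*

$$O\Big(\Big(\frac d\epsilon+d\log^8d\Big)\log\frac M\delta\Big)$$

*queries per channel. Each shadow has $O(\log(M/\delta))$ bits. Within the same failure probability, all pairs with $D_2\le c\min\{\epsilon,\log^{-8}d\}$ are declared equal, where $c>0$ is an absolute constant.*

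*Proof.* By Lemmas 1 and 2 and Markov's inequality, we can stop Algorithm 1 after $N_1=\Theta(d/\epsilon+dn^8)$ queries, with $N_1\ge d$, at an additional failure probability $\gamma$. Then $|\hat f-f|\le6\tau$ except with probability $141\gamma$. The arcs have length $\ell\in[\kappa\epsilon/(4d),\kappa\epsilon/(2d)]$.

For identical channels, two successful runs give estimates within $12\tau$ of each other. The output bits therefore differ with probability at most

$$282\gamma+12\tau/\ell\le282\gamma+48\gamma/\kappa<1/100.$$

Apply Lemma 4 with the rest of the seed fixed. It shows that this probability remains below $3/100$ whenever $D_2\le d/(150N_1)$.

If $D_2\ge\epsilon$, Lemma 3 shows that, with probability at least $1/4-282\gamma$, the estimates are at distance at least $\kappa\epsilon/d-12\tau>\ell$. They then lie in different arcs, so the bits differ with probability at least $\frac12(1/4-282\gamma)>1/9$.

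Since $3/100<1/16<1/9$, Hoeffding's inequality and a union bound over pairs finish the proof. ∎

## IV. Lower bound for the query complexity

The term $d/\epsilon$ cannot be reduced by supplying either a quantum link or inverse queries.

**Theorem 2.** *Suppose $0<\epsilon\le1$. Distinguishing $\mathcal U=\mathcal V$ from $D_\diamond(\mathcal U,\mathcal V)\ge\epsilon$ with success probability $2/3$ requires $N\ge d/(36\epsilon)$ in each of the following models.*

*(a) One quantum algorithm makes $N$ queries in total to controlled-$U$ and controlled-$V$.*

*(b) An SCU protocol makes $N$ queries per channel, which may be controlled or inverse queries.*

Supplying both resources together reduces the cost to $O(\sqrt d/\epsilon)$ [12].

### A. Proof of Theorem 2

Let $U=\mathrm{diag}(z_1,\dots,z_d)$, with independent uniform $z_j$ on the unit circle. We compare the cases $V=U$ and $V=UE_j$, where

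$$E_j=I+(e^{i\alpha}-1)|j\rangle\langle j|,\qquad\alpha=2\arcsin\epsilon .$$

In the second case $D_\diamond=\epsilon$. Note that $|e^{i\alpha}-1|=2\epsilon$.

Purify the algorithm and regard its final state as a square-integrable function of $z$ and of any seed. This gives unit vectors $\Psi$ and $\Psi'$ for the two cases. A measurement separates them with a probability gap of at least $1/3$, so $|\langle\Psi|\Psi'\rangle|\le\sqrt8/3<17/18$. It suffices to find $j$ such that

$$|1-\langle\Psi|\Psi'\rangle|\le2\epsilon N/d.\tag{6}$$

We work in the Fourier basis $z^\nu$, with $\nu\in\mathbb Z^d$.

**Part (a).** A query on the basis state $|j\rangle$ increases the counter $\nu_j$ by one, and no operation decreases it. Let $\pi_k$ be the weight of $\Psi$ on $\{\nu_j>k\}$. Since $\sum_j\nu_j\le N$, we can choose $j$ with $\sum_{k\ge0}\pi_k\le N/d$.

Let $P$ project onto the branch in which $V$ is queried on $|j\rangle$, and let $\Pi_k$ project onto $\nu_j=k$. Let $\Psi_t$ be the state just before query $t$ in the case $V=U$. Let $\mathcal G_t$ be the evolution from that moment to the end in the case $V=UE_j$. Changing one query at a time gives

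$$\Psi'-\Psi=(1-e^{-i\alpha})\sum_{k\ge0}\Xi_k,\qquad\Xi_k=\sum_t\mathcal G_t\Pi_kP\Psi_t .$$

The terms of $\Xi_k$ are mutually orthogonal. Indeed, if $t<t'$, then just before query $t'$ the term $t$ has $\nu_j>k$, while the term $t'$ has $\nu_j=k$. Afterwards both undergo the same unitary evolution.

In the case $V=U$, query $t$ increases the weight on $\{\nu_j>k\}$ by at least $\|\Pi_kP\Psi_t\|^2$. Hence $\|\Xi_k\|^2\le\pi_k$. Since $\Xi_k$ is supported on $\{\nu_j>k\}$, we obtain $|\langle\Psi|\Xi_k\rangle|\le\pi_k$. Summing over $k$ proves Eq. (6).

**Part (b).** For fixed $z$ and seed, the two laboratories are in a product state, and the first factor is the same in both cases. Therefore $\langle\Psi|\Psi'\rangle=\mathbb E\,e^{i\alpha\nu_j}$, where $\nu$ is distributed according to the Fourier weights of the second laboratory's state. These weights are supported on $\|\nu\|_1\le N$, so some $j$ has $\mathbb E|\nu_j|\le N/d$. The inequality $|1-e^{i\alpha\nu_j}|\le2\epsilon|\nu_j|$ proves Eq. (6). ∎

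## V. SCU without quantum memory

**Theorem 3.** *Suppose $0<\epsilon\le1/2$, $M=2$, and $\delta=1/3$. Without quantum memory, the query complexity of SCU for $D_2$ is $\Theta(d^{3/2}/\epsilon^2)$. The upper bound is attained without ancillas or adaptivity. The lower bound allows both, as well as unlimited classical communication between rounds.*

The proof is in Appendix F. In terms of process infidelity $r\le1/(4d)$, the cost without memory is $\Theta(\sqrt d/r)$, while Theorem 1 gives $O(\sqrt{d/r}+d\log^8d)$. Local quantum memory thus yields Heisenberg scaling, and at constant $\epsilon$ it saves a factor $\tilde\Theta(\sqrt d)$.

The lower bound in Theorem 3 is proved only for $D_2$. For $D_\diamond$, the complexity without memory lies between $\Omega(d/\epsilon^2)$ [13] and $O(d^{3/2}/\epsilon^2)$.

## VI. Comparison with previous works

### A. Cross-platform verification

Randomized measurements were used to compare states on separate devices in Ref. [14], and the optimal sample complexity was found in Ref. [5]. The closest work on channels is that of Zheng *et al.* [6]. They show that estimating the Choi overlap of two general channels within $\epsilon'$ takes $\Theta(\max\{\sqrt d/\epsilon',1/\epsilon'^2\})$ queries, with or without local quantum memory. Detecting diamond distance $\epsilon$ this way needs $\epsilon'=\Theta(\epsilon^2/d)$, which gives the entry in Table I.

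For unitary channels at constant diamond distance, they prove an $\Omega(\sqrt d)$ lower bound, which Theorem 2 raises to $\Omega(d)$. The upper bound in Theorem 3 combines the same kind of measurements with classical closeness testing [15].

### B. Certification and equality testing

When the target unitary is known, $O(d/\epsilon)$ forward queries suffice [16], and $\Theta(\sqrt d/\epsilon)$ is optimal when inverses are available [13]. These algorithms apply the inverse of the target, which is unavailable in SCU. Bao and Wang [12] treat two unknown unitaries, using joint access to both and to their inverses. Xie [17] obtains $O(1/\epsilon)$ scaling for equality testing in fixed dimension.

### C. Origins of the techniques

The reference register is due to Kitaev [9] and to Sheridan, Maslov, and Mosca [10]; see also Ref. [18]. Estimation of eigenphases up to a common shift appears in Ref. [4]. That shift varies from run to run, and Eq. (4) is designed to remove it. The doubling schedule is modeled on robust phase estimation [11], and products of cosine filters are used in the rodeo algorithm [19].

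Rounding to a shared random grid is a standard tool for replicable algorithms [20]. The eigenphase derivatives in Appendix D are familiar from level dynamics [21]. The counters in Sec. IV follow the recording technique [22], which Tang and Wright [23] used for lower bounds without inverses.

## VII. Application in Hamiltonian comparison

References [2, 3] use shadows to learn a general Hamiltonian in the normalized Frobenius norm $\|\cdot\|_2/\sqrt d$. Learning within error $\epsilon$ requires evolution time $\tilde\Omega(d^2/\epsilon)$ [3]. Comparison is much cheaper, even with evolution intervals of one fixed length.

**Corollary 1.** *Let $H,H'$ be traceless with $\|H\|,\|H'\|\le1$, and let $0<\epsilon\le d^{-1/2}$. Shadows of constant length distinguish $H=H'$ from $\|H-H'\|_2/\sqrt d\ge\epsilon$ with probability $2/3$, using $O(\sqrt d/\epsilon+d\log^8d)$ forward evolutions of duration $1/2$.*

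*Proof.* Put $X=H-H'$ and $E=e^{iH/2}e^{-iH'/2}$. We have

$$E-I=i\int_0^{1/2}e^{iHs}Xe^{-iH's}\,ds,\qquad\|e^{iHs}Xe^{-iH's}-X\|_2\le2s\|X\|_2 .$$

Thus $\|E-I-iX/2\|_2\le\|X\|_2/4$. The traceless part of $E$ consequently has norm at least $\|X\|_2/4$, and this norm is a lower bound on $D_2$. Apply Theorem 1 with distance $\epsilon\sqrt d/4$. ∎

## VIII. Conclusion

Given shared randomness, a few classical bits per device suffice to compare unitary channels at nearly the forward-query cost of the best joint quantum experiment.

Three questions remain. We do not know whether the additive polylogarithmic overhead can be removed. The complexity in diamond distance without quantum memory is also open. Finally, our protocol uses Haar-random gates, large constants, and a long-lived reference register. It would be useful to achieve the same query scaling with efficient circuits.

## Appendix A: Facts about Haar-random unitaries

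Let $W$ be Haar random. Its eigenbasis is Haar random and independent of its eigenphases $\theta_l$, whose joint density is proportional to $\prod_{k<l}|e^{i\theta_k}-e^{i\theta_l}|^2$. Integrals over $\mathbb T$ are normalized to total mass one.

**(H1)** The squared coordinates $w_l$ of a Haar-random unit vector are uniform on the simplex. For complex numbers $a_l$,

$$\mathbb E\Big|\sum a_lw_l\Big|^2=\frac{|\sum a_l|^2+\sum|a_l|^2}{d(d+1)},\qquad\mathrm{Var}\sum a_lw_l=\frac{\sum|a_l|^2-|\sum a_l|^2/d}{d(d+1)} .$$

**(H2)** For real $a_l$, the variable $\sum a_lw_l$ is log-concave. If its standard deviation is $\sigma>0$, its density is at most $1/\sigma$ [24].

**(H3)** For nonzero integers $k,k'$, we have $\mathbb E[\mathrm{Tr}W^k\,\overline{\mathrm{Tr}W^{k'}}]=\delta_{kk'}\min\{|k|,d\}$ [25]. By Parseval's identity, $\sum_lg(\theta_l)$ has mean $d\int g$ and variance at most $d\int|g|^2$. In particular, an arc containing $\mu$ eigenphases on average is empty with probability at most $1/\mu$.

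Let $\{T_a\}$ be an orthonormal basis of the traceless Hermitian matrices. Then $\sum_aT_a^2=(d-1/d)I$ and $\sum_aT_a\otimes T_a=\mathrm{SWAP}-I/d$. We write

$$\partial_Hg(W)=\tfrac{d}{du}g(We^{iuH})\big|_{u=0},\qquad\partial_a=\partial_{T_a},\qquad\nabla=(\partial_a)_a,\qquad\mathcal L=\sum_a\partial_a^2 .$$

Each $\partial_a$ is antisymmetric with respect to the Haar measure and commutes with $\mathcal L$.

## Appendix B: Proof of Lemma 1

The unitary $R_j$ is independent of all earlier levels. Each probe's eigenphase is therefore marginally uniform relative to the offset. Level $j$ costs $m_j(j+t_j/K_j)$ queries in expectation, and these costs sum to $O(dn^8)$.

We show inductively that, outside a small exceptional event,

$$|\hat c_j-c_j|\le\eta^3/K_j.\tag{B1}$$

We use $|\mathrm{Arg}(1+z)|\le2|z|$ for $|z|<1$.

At level $0$, put $S=\langle0|R_0U|0\rangle$. Then $\Pr\{|S|^2<\eta/d\}\le\eta$ and $\mathbb E|\hat S_0-S|^2\le4\eta^8/d$. By Markov's inequality, $|\hat S_0/S-1|\le\eta^3/2$ except with probability $17\eta$. This gives Eq. (B1).

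Now let $j\ge1$, and condition on a past in which Eq. (B1) holds at level $j-1$. Write

$$K=K_j,\quad t=t_j,\quad u=\hat c_{j-1}-c_{j-1},\quad S=S_j(c_{j-1}),\quad\sigma=(Kd)^{-1/2}.$$

We regard $u$ as a real number, so $K|u|\le2\eta^3$ and $t|u|\le4\eta$. The matrix $W=e^{-ic_{j-1}}R_jU$ is Haar random.

*The signal is not too small.* Let $h(x)=F_K(x)e^{itx}$, so that $S=\sum_lw_lh(\theta_l)$ in terms of the eigenphases of $W$. Equation (3) gives

$$\int h=0,\qquad\frac2{3K}\le\int|h|^2\le\frac1K,\qquad\int|h|^4\le\frac1K .$$

By (H3) and the inequalities of Chebyshev and Markov,

$$\Pr\Big\{\sum_l|h(\theta_l)|^2<\frac d{2K}\Big\}\le\frac{36K}d,\qquad\Pr\Big\{\frac1d\Big|\sum_lh(\theta_l)\Big|^2>\frac d{4K}\Big\}\le\frac4d .$$

Outside these events, (H1) shows that the variance of $S$ given the eigenphases is at least $\sigma^2/8$. Either its real or its imaginary part then has standard deviation at least $\sigma/4$. By (H2),

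$$\Pr\{|S|<\eta\sigma\}\le8\eta+40K/d.\tag{B2}$$

*The error is smaller.* The variables $\mu_k=\langle0|W^k|0\rangle$, for $k\ge1$, are orthogonal by phase invariance. They satisfy $\mathbb E|\mu_k|^2\le2/d$ by (H1) and (H3). Hence

$$e^{itu}S_j(\hat c_{j-1})-S=\sum_{|k|<K}\frac{K-|k|}{K^2}(e^{-iku}-1)\,\mu_{t+k}$$

has mean square at most $4Ku^2/d\le16\eta^6\sigma^2$.

Given $R_j$, the scores are independent with mean $S_j(\hat c_{j-1})$. Their second moment, averaged over $R_j$, is $4/K$. Thus $\mathbb E|\hat S_j-S_j(\hat c_{j-1})|^2\le4\eta^5\sigma^2$. Combining the two bounds gives $\mathbb E|e^{itu}\hat S_j-S|^2\le36\eta^5\sigma^2$, and so

$$\Pr\{|e^{itu}\hat S_j-S|>\eta^2\sigma\}\le36\eta.\tag{B3}$$

*The old error cancels.* Outside the events in Eqs. (B2) and (B3), we have $\hat S_j=e^{-itu}S(1+z)$ with $|z|\le\eta$. The phases of $\hat S_j$ and $S$ then differ by at most $6\eta$. Since $\xi_j$ is uniform, $\mathrm{Arg}(e^{i\xi_j}S)$ is within $6\eta$ of $\pm\pi$ with probability at most $2\eta$. Otherwise no branch cut is crossed, and

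$$\hat c_j-c_j=u+\frac{-tu+\mathrm{Arg}(1+z)}t=\frac{\mathrm{Arg}(1+z)}t .$$

Its modulus is at most $2\eta/t=\eta^3/K$, proving Eq. (B1).

The total failure probability is at most $46\eta(J+1)+40\sum_{j=1}^JK_j/d\le126\gamma$. Finally, $\eta^3/K_J\le\gamma/d$. ∎

## Appendix C: Proof of Lemma 2

Fix $a\in\{1,2\}$ and drop the subscript $J$. The matrix $A_aU$ is Haar random and independent of $c$ and $\hat c$. Filtering costs $(d/\gamma)\log K$ queries in expectation. The expected number of survivors is $d/(\gamma K)\le\gamma^{-2}$, and each costs $O(1/\tau)$ further queries. This proves the query bound.

Let $\theta$ be the eigenphase of $A_aU$ nearest to $c$. Call the center of a gap between consecutive eigenphases a *midpoint*. We exclude four events in turn.

1. A midpoint lies within $2\gamma/d$ of $c$. By rotation invariance, this has probability at most $\gamma$. Otherwise $\theta$ is also nearest to $\hat c$, and no midpoint lies within $\tau$ of $\hat c$.
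2. We have $K>1$, and no eigenphase lies within $1/K$ of $\hat c$. By (H3), this has probability at most $\pi\gamma$. Otherwise Eq. (3) gives $F_K(\theta-\hat c)\ge\cos^2(1/2)>3/4$.
3. No survivor has eigenphase $\theta$. This now has probability at most $(1-3/(4d))^{d/\gamma}\le\gamma$.
4. Some phase estimation fails. This has probability at most $\gamma^{-2}\gamma^3=\gamma$.

These probabilities sum to less than $7\gamma$. In the remaining case, the selected survivor has an eigenphase $\theta'$ with $|\theta'-\hat c|\le|\theta-\hat c|+2\tau$. If $\theta$ and $\theta'$ were on opposite sides of $\hat c$, the gap containing $\hat c$ would have its midpoint within $\tau$ of $\hat c$. They are therefore on the same side, which implies $|\hat\theta_a-\theta|\le3\tau$.

Since $\theta=c+\vartheta(A_a\tilde U)$, subtracting the results for $a=1,2$ proves the lemma. ∎

## Appendix D: Proof of Lemma 3

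We first show that a small traceless perturbation moves the selected eigenphase almost linearly, uniformly in $d$.

**Lemma 5.** *Let $H$ be traceless and Hermitian with $0<s=\|H\|_2\le10^{-5}$. Let $W$ be Haar random, and let $|v\rangle$ be its eigenvector with eigenphase $\vartheta(W)$. Except with probability $0.12$,*

$$\big|\vartheta(We^{iH})-\vartheta(W)-\langle v|H|v\rangle\big|\le\frac s{80d}.$$

*Proof.* Unitaries with a repeated eigenvalue form a set of codimension three. Almost surely, the path $We^{iuH}$, $0\le u\le1$, therefore has simple spectrum throughout. Let $\theta_k(u)$ be its smooth eigenphases, and let $H_{kl}$ be the entries of $H$ in its eigenbasis. Perturbation theory gives

$$\theta_k'=H_{kk},\qquad\theta_k''=\sum_{l\ne k}b_{kl}|H_{kl}|^2,\qquad b_{kl}=\cot\frac{\theta_k-\theta_l}2 .$$

At each fixed $u$, the matrix is Haar random, and we may label its eigenphases in random order. Their density is $p=\Delta^2/d!$, where $\Delta=\prod_{k<l}2\sin((\theta_k-\theta_l)/2)$. Up to a constant phase, $\Delta=\det[e^{i\nu\theta_l}]$, with $\nu$ running from $-(d-1)/2$ to $(d-1)/2$.

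Since $\partial\log p/\partial\theta_k=\sum_{l\ne k}b_{kl}$, Parseval's identity yields

$$\mathbb E\Big(\sum_{l\ne k}b_{kl}\Big)^2=\frac4{d!}\int\Big(\frac{\partial\Delta}{\partial\theta_k}\Big)^2=\frac4d\sum_\nu\nu^2=\frac{d^2-1}3 .$$

The identity $\int\partial^2p/\partial\theta_k^2=0$ then gives $\mathbb E\sum_{l\ne k}(1+b_{kl}^2)=2(d^2-1)/3$.

Given the $k$th eigenvector, the vector $(|H_{kl}|^2)_{l\ne k}$ is a multiple of a uniform point of the simplex with $d-1$ coordinates. The multiplier is at most $(H^2)_{kk}$, whose mean is $s^2/d$. By (H1), independence, and the Cauchy–Schwarz inequality,

$$\mathbb E\sum_k|\theta_k'|\le s,\qquad\mathbb E\sum_k|\theta_k''|\le s^2\sqrt{\frac{d^2-1}{d(d-1)}}\le2s^2.\tag{D1}$$

Now multiply $W$ by an independent uniform phase. This preserves its law and rotates all trajectories rigidly. We exclude three events.

1. The label of the eigenphase nearest to $0$ changes along the path. A midpoint must then cross $0$. The midpoints travel a total distance at most $\sum_k\int_0^1|\theta_k'|\,du$, so the probability is at most $s/(2\pi)$.
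2. No initial eigenphase lies within $10\pi/d$ of $0$. By (H3), the probability is at most $1/10$.
3. Some trajectory starts within $10\pi/d$ of $0$ and has $\int_0^1|\theta_k''|\,du>s/(80d)$. The second condition is rotation invariant. By Eq. (D1), at most $160sd$ trajectories satisfy it on average. The probability is thus at most $(10/d)\cdot160sd=1600s$.

The sum is below $0.12$. Outside these events, Taylor's theorem proves the claim. ∎

*Proof of Lemma 3.* Condition on the part of the seed that determines $\tilde U$ and $\tilde V$. Put $E=\tilde U^\dagger\tilde V$ and $W_a=A_a\tilde U$. The matrices $W_1,W_2$ are independent and Haar random. For a unitary $C$, define

$$\Gamma(C)=\vartheta(W_1C)-\vartheta(W_1)-\vartheta(W_2C)+\vartheta(W_2).$$

Then $f(\mathcal V)-f(\mathcal U)=\Gamma(E)$.

For a fixed unitary $g$, let $C_g=E^\dagger gEg^\dagger$. By Haar invariance, $\Gamma(gEg^\dagger)$ has the law of $\Gamma(E)$, and $\Gamma(gEg^\dagger)-\Gamma(E)$ has the law of $\Gamma(C_g)$. The triangle inequality gives

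$$\Pr\{|\Gamma(C_g)|\ge2x\}\le2\Pr\{|\Gamma(E)|\ge x\}.\tag{D2}$$

Averaging over Haar-random $g$, we find

$$\mathbb E_g\|C_g-I\|_2^2=2d-2|\mathrm{Tr}E|^2/d\ge D_2^2\ge\epsilon^2 .$$

Follow a continuous path from $g=I$ to some $g$ with $\|C_g-I\|_2\ge\epsilon$. Write $C_g=e^{iH}$ using the principal logarithm, and stop when $\|H\|_2$ first reaches $s=10^{-5}\epsilon$. This happens because $\|H\|_2\ge\|C_g-I\|_2$. Up to that point $\mathrm{Tr}H$ is continuous, and it lies in $2\pi\mathbb Z$ because $\det C_g=1$. Hence $H$ is traceless.

The eigenvectors $v_1,v_2$ selected in $W_1,W_2$ are independent and Haar random, since the selection depends only on eigenphases. By (H1) and (H2), $\langle v_1|H|v_1\rangle$ has density at most $\sqrt{d(d+1)}/s\le5d/(4s)$. Thus

$$|\langle v_1|H|v_1\rangle-\langle v_2|H|v_2\rangle|\ge\frac s{20d}$$

except with probability $1/8$. This difference is at most $2s$, so reduction modulo $2\pi$ has no effect. Applying Lemma 5 twice gives $|\Gamma(C_g)|\ge s/(40d)$ with probability at least $1-1/8-0.24>1/2$.

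Equation (D2) now yields $\Pr\{|\Gamma(E)|\ge s/(80d)\}\ge1/4$. Since $s/80\ge\kappa\epsilon$, the lemma follows. ∎

## Appendix E: Proof of Lemma 4

Choose representatives with $V=Ue^{iH}$ and $\|H\|_2\le\frac\pi2D_2$. Removing the trace of $H$ changes only a global phase and does not increase its norm, so we take $H$ traceless. The matrix $W=GUG'$ is Haar random and independent of $G'$. Moreover, $GVG'=We^{iH'}$ with $H'=G'^\dagger HG'$.

Pad the algorithm to exactly $N$ queries, and let $\Psi(W)$ be its purified final state. Its amplitudes are linear in $W^{\otimes N}$. We have $-\mathcal LW^{\otimes N}=W^{\otimes N}\mathcal C$, where

$$\mathcal C=N(d-1/d)I+\sum_{k\ne l}(\mathrm{SWAP}_{kl}-I/d)\le N(d+N)I .$$

Hence $\sum_a\|\partial_a\Psi\|^2\le N(d+N)$ in the Haar $L^2$ norm. Right translations preserve this norm, and $H'$ is isotropic among traceless Hermitian matrices. Therefore

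$$\mathbb E\|\Psi(We^{iH'})-\Psi(W)\|^2\le\mathbb E_{G'}\|\partial_{H'}\Psi\|^2\le\frac{N(d+N)}{d^2-1}\|H\|_2^2\le\frac{9N^2}{d^2}D_2^2 .$$

The total variation distance is at most the Euclidean distance between purifications. The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix F: Proof of Theorem 3

### 1. Upper bound

The seed specifies a Haar-random input $|\psi\rangle$ and an independent Haar-random measurement basis. Each laboratory repeats this experiment and stores its outcomes. Let $p,q$ be the two outcome distributions, and put $Z=\|p-q\|_2^2$.

Let $e_j$ be the eigenvalues of $U^\dagger V$, and let $w_j$ be the weights of $|\psi\rangle$ in its eigenbasis. The two output states have infidelity $r_\psi=\sum_{j<k}w_jw_k|e_j-e_k|^2$. Their difference has eigenvalues $\pm\sqrt{r_\psi}$ and otherwise zero. Consequently

$$Z=r_\psi\sum_i(x_i-y_i)^2,$$

where $(x_i)$ and $(y_i)$ are the squared moduli of the entries in two columns of a Haar unitary independent of $\psi$. By (H1) and Eq. (2),

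$$\mathbb EZ=\frac{2dr}{(d+1)^2}\ge\frac{D_2^2}{(d+1)^2}.$$

The simplex moments satisfy $\mathbb E(w_jw_k)^2\le4(\mathbb Ew_jw_k)^2$ and $\mathbb E(x_i-y_i)^4\le6(\mathbb E(x_i-y_i)^2)^2$. Minkowski's inequality gives $\mathbb EZ^2\le24(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $1/96$. Also, $\mathbb E\|p\|_2^2=\mathbb E\|q\|_2^2=2/(d+1)$, so both squared norms are at most $\beta=4000/d$ except with probability $10^{-3}$.

For distributions with squared norms at most $\beta$, the cases $p=q$ and $\|p-q\|_2^2\ge\zeta$ can be distinguished with any constant error probability from $O(\sqrt\beta/\zeta)$ samples [15]. Take $\zeta=\epsilon^2/(2(d+1)^2)$ and error probability $10^{-3}$. This uses $O(d^{3/2}/\epsilon^2)$ queries. It rejects equal channels with probability at most $0.002$ and distant channels with probability at least $0.008$. A constant number of repetitions completes the task.

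### 2. Lower bound

Reduce the error probability to $1/200$ by repetition, and let $N$ be the resulting total number of queries. Let $U$ be Haar random in $\mathrm{SU}(d)$. Set $V=UE_s$, where $E_s$ is an independent Brownian motion started at $I$ with generator $\mathcal L$. Denote the averaged law of the transcript by $P_s$.

*The laws must separate.* For $r(E)=1-|\mathrm{Tr}E|^2/d^2$, direct differentiation gives

$$\mathcal Lr=2d(1-d^{-2}-r),\qquad\|\nabla r\|^2\le4r/d .$$

It follows that $\mathbb E\,r(E_s)=(1-d^{-2})(1-e^{-2ds})\le2ds$ and

$$\frac{d}{ds}\mathbb E\,r^2\le(4d+8/d)\,\mathbb E\,r\le12d^2s .$$

Take $s=3\epsilon^2/d^2$, so that $2ds\le1$. Then $\mathbb E\,r\ge3ds/4$ and $\mathbb E\,r^2\le6d^2s^2$. By the Paley–Zygmund inequality and Eq. (2), $D_2\ge\epsilon$ with probability at least $3/128$. Correctness therefore requires $\mathrm{TV}(P_0,P_s)\ge1/100$.

*The laws separate slowly.* By convexity, we may fix the protocol's classical randomness. We write sums over outcomes; continuous outcomes are handled by integrals. Each round queries one channel, so the probability of a transcript $x$ factors as $p_x(U)q_x(V)$, with smooth nonnegative factors. Their gradients vanish at their zeros.

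Integration by parts on the group gives

$$\frac d{ds}P_s(x)=-\mathbb E\big[\nabla p_x(U)\cdot\nabla q_x(UE_s)\big].$$

Hence $\sum_x|\frac d{ds}P_s(x)|\le\mathbb E|X\cdot Y|$, where $X=\nabla\ln p_x(U)$ and $Y=\nabla\ln q_x(V)$, and the expectation now includes the transcript.

Fix $U,V$, and consider one round conditional on the past. Let $\rho$ be the reduced input state and $\lambda_y$ the outcome probabilities. For traceless Hermitian $H$, the Cauchy–Schwarz inequality gives the Fisher information bound

$$\sum_{y:\lambda_y>0}\frac{(\partial_H\lambda_y)^2}{\lambda_y}\le4\,\mathrm{Tr}(\rho H^2).$$

Thus the increment $\nabla\ln\lambda_y$ has conditional mean zero. Its covariance has operator norm at most $4$ and trace at most $4d$.

Each increment is added to exactly one of the partial sums $X_t,Y_t$. Consequently $\mathbb E(\|X_t\|^2+\|Y_t\|^2)\le4dN$, and $X_t\cdot Y_t$ is a martingale. Summing the variances of its increments gives

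$$\mathbb E(X\cdot Y)^2\le4\sum_{t<N}\mathbb E\big(\|X_t\|^2+\|Y_t\|^2\big)\le16dN^2 .$$

Integrating over the Brownian time, we obtain $\mathrm{TV}(P_0,P_s)\le2s\sqrt d\,N=6\epsilon^2N/d^{3/2}$. Therefore $N\ge d^{3/2}/(600\epsilon^2)$. ∎

## References

[1] H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. **16**, 1050 (2020).

[2] Z. Li, C. Yi, Y. Zhou, and H. Zhu, Nearly query-optimal classical shadow estimation of unitary channels, arXiv:2410.14538.

[3] E. He, Z. Li, N. Scully, S. Zhou, and Y. Yang, Optimal classical shadow estimation of unitary channels at Heisenberg limit, arXiv:2606.13638.

[4] J. Haah, R. Kothari, R. O'Donnell, and E. Tang, Query-optimal estimation of unitary channels in diamond distance, FOCS (2023).

[5] A. Anshu, Z. Landau, and Y. Liu, Distributed quantum inner product estimation, STOC (2022).

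[6] C. Zheng, K. Wang, X. Yu, P. Xu, and Z. Zhang, Optimal distributed similarity estimation of quantum channels, arXiv:2512.10465.

[7] A. Montanaro and R. de Wolf, A survey of quantum property testing, arXiv:1310.2035.

[8] J. Watrous, *The Theory of Quantum Information* (Cambridge University Press, 2018).

[9] A. Kitaev, Quantum measurements and the Abelian stabilizer problem, arXiv:quant-ph/9511026.

[10] L. Sheridan, D. Maslov, and M. Mosca, Approximating fractional time quantum evolution, J. Phys. A **42**, 185302 (2009).

[11] S. Kimmel, G. H. Low, and T. J. Yoder, Robust calibration of a universal single-qubit gate set via robust phase estimation, Phys. Rev. A **92**, 062315 (2015); B. L. Higgins *et al.*, New J. Phys. **11**, 073023 (2009).

[12] J. Bao and Q. Wang, Optimal diamond distance estimation for unitary channels, arXiv:2610.40623.

[13] S. Jeon and C. Oh, On the query complexity of unitary channel certification, arXiv:2507.17254.

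[14] A. Elben *et al.*, Cross-platform verification of intermediate scale quantum devices, Phys. Rev. Lett. **124**, 010504 (2020).

[15] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant, Optimal algorithms for testing closeness of discrete distributions, SODA (2014).

[16] K. Chen, Q. Wang, and Z. Zhang, Strict hierarchy for quantum channel certification to unitary, arXiv:2604.26900.

[17] W. Xie, Ancilla-free certification of unitary quantum processes, arXiv:2211.15647.

[18] E. Tang and J. Wright, Are controlled unitaries helpful?, arXiv:2508.00055.

[19] K. Choi, D. Lee, J. Bonitati, Z. Qian, and J. Watkins, Rodeo algorithm for quantum computing, Phys. Rev. Lett. **127**, 040505 (2021).

[20] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, Reproducibility in learning, STOC (2022).

[21] F. Haake, *Quantum Signatures of Chaos*, 3rd ed. (Springer, 2010).

[22] M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, CRYPTO (2019).

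[23] E. Tang and J. Wright, Amplitude amplification and estimation require inverses, arXiv:2507.23787.

[24] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Struct. Algorithms **30**, 307 (2007).

[25] P. Diaconis and S. N. Evans, Linear functionals of eigenvalues of random matrices, Trans. Am. Math. Soc. **353**, 2615 (2001).
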